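# Is a Shorter Lengthscale Safer? A Dimension Dichotomy for Gaussian Process Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Bayesian optimization (BO) depends on Gaussian process (GP) confidence intervals, and a short kernel lengthscale is commonly regarded as the cautious choice. We ask how overconfident a squared exponential GP can be when its lengthscale is too short by a factor $r$. A standard comparison of spectral densities bounds the ratio of the true mean squared error to the reported variance by $r^d$. We show that the quality of this bound depends on the dimension $d$. On the line, the ratio is at most an *absolute constant*, for every $r$, every design and every noise level. For $d\ge2$, its supremum over designs is *exactly* $r^d$, on any domain with an interior point. As a consequence, shortening the lengthscale can put any unsafe point into the safe set. With $n$ noisy observations, the ratio is $O(\log^{d/2}n)$ uniformly in $r$.

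## 1 Introduction

Safe BO evaluates only those inputs that a GP model certifies as safe, so its hyper-parameters must be chosen with care. Rothfuss et al. [1] choose the lengthscale $l$ and the variance $\nu$ by optimizing sharpness subject to calibration. Their *frontier search* algorithm discards whole regions of the search space by an ordering principle: if $(l,\nu)$ is calibrated, then so is every pair with a smaller $l$ and a larger $\nu$. They present the monotonicity in $l$ as an empirical heuristic, and observe it to break down when $\nu$ is below the variance of the data. Shortening $l$ widens the intervals, but it also moves their centers. This raises a basic question. *If we start from the correct model and only shorten its lengthscale, how much calibration can we lose?*

We answer this question for the squared exponential (SE) kernel, uniformly over designs. The answer is up to a constant in dimension one and exact in all other dimensions. On the line the loss is bounded (Theorem 1). The proof represents posterior covariances by non-intersecting Brownian bridges. From dimension two on, the loss is as large as the spectral densities permit (Theorem 2), because a design can remove the posterior uncertainty in all directions but one. This identifies $(-l,\nu l^d)$ as the coordinates in which the ordering principle holds for worst-case designs. Finally, under observation noise a large loss requires very many observations (Theorem 3), which is consistent with the success of the heuristic in [1].

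## 2 Related Work

**Misspecified lengthscales.** The usual design-independent tool is a comparison of spectral densities, or equivalently of reproducing kernel Hilbert space (RKHS) norms. It costs a factor $r^d$ in variance and underlies the guarantees of Bull [2], Berkenkamp et al. [3] and Capone et al. [4]. We know of no earlier bound that is uniform in both $r$ and the design, and of no proof that GP predictors realize the factor $r^d$. Fiedler et al. [5, Sec. 3.2] argue that underestimating an SE lengthscale is harmless. Corollary 1 shows that, for $d\ge2$, the norm bound in such a guarantee must refer to the shortened kernel. Overconfidence of the SE kernel is studied in [6, 7], where the difficulty is that the model is too smooth. In our setting the truth is smoother than the model.

**Techniques.** On the line we combine the Karlin–McGregor formula [8] with classical log-concavity results [9, 10]. Yarotsky [11] earlier analyzed univariate SE interpolation at arbitrary nodes through a related determinant formula. We handle noise by the known fact that ridge regression is a determinantal average of interpolants [12]. For $d\ge2$ we use the description of the RKHS as a Fock space [13]. Zhu [14] found sets of complex points on which exactly one Fock function vanishes, up to scaling. We need real points in a prescribed domain, and an approximately prescribed function. The upper bound in Theorem 3 adapts the exponential weights of Combes and Thomas [15].

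## 3 Problem Statement and Background

### 3.1 Problem Statement

Let $\mathcal X\subseteq\mathbb R^d$ have non-empty interior. The model is a centered GP with noise variance $\tau^2\ge0$ and kernel

$$k(x,x')=\nu e^{-|x-x'|^2/(2l^2)}=\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega,\qquad S(\omega)=\frac{\nu l^d}{(2\pi)^{d/2}}e^{-l^2|\omega|^2/2}.$$

A *design* is a finite sequence $X=(x_1,\dots,x_n)$ in $\mathcal X$, with kernel matrix $K$. Given observations $y$, the posterior mean at $x$ is $\mu_X(x)=w^\top y$, where $w=(K+\tau^2I)^{-1}k(X,x)$. We write $c_X$ for the posterior covariance and $\sigma_X(x)^2=c_X(x,x)$. If $\tau=0$, design points are distinct, and ratios with denominator $\sigma_X(x)$ are considered only for $x\notin X$.

The true constraint function $q$ is a centered stationary GP with spectral density $S_*$, observed with independent $\mathcal N(0,\tau^2)$ noise. Unless stated otherwise, its kernel is SE with parameters $(l_*,\nu_*)$. We define the *overconfidence*

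$$R(X,x)=\frac{\mathbb E\,(q(x)-\mu_X(x))^2}{\sigma_X(x)^2}.$$

The interval $\mu_X(x)\pm\beta\sigma_X(x)$ covers $q(x)$ with probability $\mathbb P(|Z|\le\beta/\sqrt R)$, where $Z\sim\mathcal N(0,1)$. Thus the model is *calibrated* at $(X,x)$, meaning that it has at least nominal coverage, exactly when $R\le1$. We call the model *cautious* if $l\le l_*$ and $\nu\ge\nu_*$. The ordering principle suggests that cautious models are calibrated. Our aim is to determine $\sup_{X,x}R(X,x)$.

### 3.2 Spectral and Operator Form of the Posterior

Put $x_0=x$, $\lambda_0=1$, $\lambda_j=-w_j$ and $\Lambda(\omega)=\sum_{j=0}^n\lambda_je^{i\omega\cdot x_j}$. Then

$$\sigma_X(x)^2=\int|\Lambda|^2S+\tau^2|w|^2,\qquad \mathbb E\,(q(x)-\mu_X(x))^2=\int|\Lambda|^2S_*+\tau^2|w|^2. \tag{1}$$

This gives the standard bound

$$R\le\max\{1,\Gamma\},\qquad \Gamma:=\operatorname{ess\,sup}S_*/S. \tag{2}$$

For an SE truth, $\Gamma=\nu_*l_*^d/(\nu l^d)$ if $l\le l_*$, and $\Gamma=\infty$ otherwise.

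Let $\mathcal H=\mathcal H_{l,\nu}$ be the RKHS of $k$ on $\mathbb R^d$, with norm $\|\cdot\|_{l,\nu}$, and let $k_x=k(\cdot,x)$. For $\tau>0$, set $\Sigma_X=(I+\tau^{-2}\sum_{j=1}^nk_{x_j}\otimes k_{x_j})^{-1}$. For $\tau=0$, let $\Sigma_X$ be the orthogonal projection onto the functions that vanish on $X$. For a fixed $q\in\mathcal H$, let $\bar\mu_X(x)=\sum_jw_jq(x_j)$ be the posterior mean averaged over the noise. Then

$$c_X(\cdot,x)=\sum_{j=0}^n\lambda_jk_{x_j}=\Sigma_Xk_x,\qquad q-\bar\mu_X=\Sigma_Xq,\qquad |q-\bar\mu_X|\le\|q\|_{l,\nu}\,\sigma_X. \tag{3}$$

## 4 The Cost of Shortening the Lengthscale

### 4.1 On the line: A bounded loss

**Theorem 1.** *There is an absolute constant $C$ such that, for $d=1$, every cautious model satisfies $R(X,x)\le C$ for all designs $X$, all $x$ and all $\tau\ge0$.*

No separation or density of the design is assumed, and $l_*/l$ is arbitrary. A cautious model can only underestimate the power at low frequencies. To be harmed by this, its posterior covariance would have to be spread over many lengthscales. The following estimate rules that out.

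**Lemma 1.** *For $d=1$, all designs $X$, all $x$ and all $\tau\ge0$,*

$$\int_{\mathbb R}|c_X(x,t)|\,dt\le3000\,l\sqrt\nu\,\sigma_X(x).$$

Posterior correlations can reach far across a dense cluster of data, so the proof does not measure their decay by distance. It counts the well-separated places where the posterior variance is still appreciable. Correlations decay exponentially in the number of such places that they cross (Appendix A).

### 4.2 In the plane and beyond: The largest possible loss

**Theorem 2.** *Let $d\ge2$, $\tau\ge0$ and $x\in\mathcal X$, and let $S_*$ be any spectral density with $1\le\Gamma\le\infty$. Then*

$$\sup_XR(X,x)=\Gamma.$$

*In particular, for an SE truth with $\nu_*=\nu$ and $l_*=rl\ge l$, the supremum is $r^d$.*

Together with (2), this shows that for $d\ge2$ and an SE truth, the model is calibrated for all designs if and only if

$$l\le l_*\quad\text{and}\quad\nu l^d\ge\nu_*l_*^d.$$

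Theorem 2 comes from the following structural fact.

**Lemma 2.** *Let $d\ge2$ and $\tau\ge0$. Let $u\in\mathcal H$ have norm one and a zero in the interior of $\mathcal X$. Then there are designs $X_m$ in $\mathcal X$ such that $\Sigma_{X_m}h\to\langle h,u\rangle u$ in $\mathcal H$ for every $h\in\mathcal H$.*

We place the data on the zero set of a small perturbation of $u$. In dimension at least two, the perturbation can be chosen so that a small real piece of this set determines the whole complex zero set. We also make it grow so quickly that only nearly constant multipliers keep its norm bounded. The data then leave essentially one direction undetermined (Appendix B).

## 5 Consequences for Safe BO

### 5.1 Safe sets and the coordinates of frontier search

The dichotomy also holds for a fixed constraint function. Recall that safe BO declares $x$ safe when $\mu_X(x)+\beta\sigma_X(x)<0$.

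**Corollary 1.** *Fix $\nu>0$, $\tau\ge0$ and a non-zero $q\in\mathcal H_{l_*,\nu}$. Consider models with $l\le l_*$.*

*(a) If $d=1$, then $|q-\bar\mu_X|\le\sqrt C\,\|q\|_{l_*,\nu}\,\sigma_X$ for every $l$ and $X$.*

*(b) If $d\ge2$ and $q$ has a zero in the interior of $\mathcal X$, then*

$$\sup_{X,x}\frac{|q(x)-\bar\mu_X(x)|}{\sigma_X(x)}=\|q\|_{l,\nu},$$

*and this tends to infinity as $l\to0$.*

*(c) Let $d\ge2$, $x\in\mathcal X$ and $\beta,\delta>0$. For every sufficiently small $l$, there is a design for which $x$ is declared safe with probability at least $1-\delta$, whatever the value of $q(x)$.*

In the setting of (b), the intervals $\bar\mu_X\pm\beta\sigma_X$ are valid for all designs exactly on the set $\{(l,\nu):\|q\|_{l,\nu}\le\beta\}$. This set is not monotone in the coordinates $(-l,\nu)$ of [1], however large $\nu$ is. It is monotone in $(-l,\nu l^d)$, and so is $\sigma_X$, because $S$ increases pointwise in both of these coordinates. That this rescaling suffices is the known norm comparison [2, 3]. Corollary 1 shows that it is necessary: if $\nu l^a$ is held fixed for some $a<d$, validity is still lost as $l\to0$, by (7) below.

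### 5.2 Limited data

**Theorem 3.** *Let $\tau>0$ and $N=n\nu/\tau^2$. There are constants $C_d,c_d>0$, depending only on $d$, with the following properties.*

*(a) Every cautious model satisfies $R(X,x)\le C_d\log^{d/2}(e+N)$ for all $x$ and all designs of size $n$.*

*(b) Let $d\ge5$ and $\mathcal X=\mathbb R^d$. For arbitrarily large $N$, there are cautious models and designs with $R(X,0)\ge c_d\log^{d/2-2}N$.*

In fixed dimension, realizing a fixed fraction of $r^d$ therefore requires $N\ge e^{\Omega(r^2)}$ as $r\to\infty$. Part (b) shows that the exponent in (a) is at most $2$ above the optimal one. Its designs are i.i.d. Gaussian samples, so unbounded overconfidence does not need an adversarial design. The proof is in Appendix C.

## 6 Summary and Discussion of Limitations

Shortening an SE lengthscale by a factor $r$ costs a bounded factor in calibration on the line, and exactly $r^d$ in the worst case for $d\ge2$. Our proof of Theorem 1 gives $C=4\cdot10^6$, which is too large for practical use. We conjecture, but have not proved, that $C=1$ for noise-free data.

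The ratio $R$ concerns designs that are fixed in advance. Corollary 1(a) holds for all designs simultaneously and thus covers adaptive ones, but controls only the bias. The designs in Lemma 2 may contain unsafe points, and we do not claim that a particular safe BO algorithm produces them. The exact growth in $N$ remains open, and for $d=2,3,4$ we prove divergence without a rate.

## A The Line

By rescaling, we take $l=\nu=1$ in all appendices, except in the proof of Corollary 1. We first record a reduction that holds in every dimension.

**Lemma 3.** *A cautious model satisfies $R(X,x)\le1+\sup_{|\omega|\le\sqrt d}|\Lambda(\omega)|^2/\sigma_X(x)^2$.*

*Proof.* For $|\omega|^2\ge d$ we have $S_*/S\le(l_*e^{-(l_*^2-1)/2})^d\le1$. The total mass of $S_*$ is $\nu_*\le1$. Now use (1). ∎

### A.1 Posterior covariances and non-intersecting bridges

Let $d=1$. Until the last step of the proof of Lemma 1, let $\tau=0$ and $x_1<\dots<x_n$. Write $c=c_X$, $\sigma=\sigma_X$ and $D=\det K$. For $t\notin X$, let $X+t$ be the sorted design with $t$ added. For $s,t\notin X$, set

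$$\rho(s,t)=\frac{|c(s,t)|}{\sigma(s)\sigma(t)}\le1.$$

Let $\varphi(u)=(2/\pi)^{1/4}e^{-u^2}$. Then $\varphi^2$ is the $\mathcal N(0,\frac14)$ density, and $k(s,t)=\int\varphi(u-s)\varphi(u-t)\,du$. Let $W_n=\{u_1<\dots<u_n\}$. For $Y\in W_n$, define $\Psi_Y(U)=\det[\varphi(u_j-y_i)]$ for $U\in W_n$, and $\Psi_Y=0$ elsewhere. The Karlin–McGregor formula [8] states that

$$\Psi_Y(U)=h(Y,U)\prod_i\varphi(u_i-y_i), \tag{4}$$

where $h(Y,U)$ is the probability that independent Brownian bridges of duration $\frac12$, from $y_i$ to $u_i$, never meet. By the continuous Cauchy–Binet identity,

$$\det k(Y,Y')=\int\Psi_Y\Psi_{Y'}\ge0\qquad(Y,Y'\in W_n). \tag{5}$$

**Lemma 4.** *For $s\le u\le t$ outside $X$, we have $\rho(s,t)\le\rho(s,u)\rho(u,t)$.*

*Proof.* Assume $s<u<t$, as the other cases are trivial. Let $\varepsilon(t)=(-1)^{\#\{j:x_j>t\}}$. By the Schur complement formula, a minor of $c$ is the corresponding minor of $k$ bordered by $X$, divided by $D$. After sorting rows and columns, (5) shows that all minors of $\varepsilon(s)\varepsilon(t)c(s,t)$ with increasing arguments are non-negative. The minors of size one show that this kernel is $|c|$. The minor with rows $(s,u)$ and columns $(u,t)$ gives the claim. ∎

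By (5), $p=\Psi_X^2/D$ is a probability density on $W_n$. Let $m=(m_1<\dots<m_n)$ be its mean. For $t\notin X$, let $\kappa$ be the position of $t$ in $X+t$. Let $m(t)\in\mathbb R^{n+1}$ be the vector $m$ with $t$ inserted at position $\kappa$.

**Lemma 5.** *(i) For $a,b\notin X$, we have $|c(a,b)|\le\exp(-|m(b)-m(a)|^2/2)$.*

*(ii) If $\sigma(t)\ge e^{-L}$, then $m_j\le t+\sqrt{2L}$ whenever $x_j<t$, and $m_j\ge t-\sqrt{2L}$ whenever $x_j>t$.*

*Proof.* Write each bridge as a linear function plus a bridge from $0$ to $0$. The condition that the bridges stay ordered is jointly convex in $U$ and these centered bridges. Gaussian measures on path space are log-concave [9], so $h(X,\cdot)$ is log-concave.

By (4), $p$ and all its exponential tilts are of the form $e^{-2|U|^2}$ times a log-concave function. By the Brascamp–Lieb inequality [10], any such density has covariance at most $I/4$. This bounds the Hessian of the logarithmic moment generating function, and hence

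$$\mathbb E_p\,e^{v\cdot(U-m)}\le e^{|v|^2/8}\quad\text{for all }v. \tag{6}$$

Let $p_t$ be the density of the vector obtained by inserting an independent $\xi\sim\mathcal N(t,\frac14)$ into $U\sim p$ at position $\kappa$. It satisfies (6) with mean $m(t)$. Deleting a bridge can only increase the probability of not meeting, so (4) gives

$$\Psi_{X+t}^2\le D\,p_t\,\mathbf 1_{W_{n+1}}.$$

For (i), put $\Delta=m(b)-m(a)$. By (5), Cauchy–Schwarz and (6),

$$|c(a,b)|=\frac1D\int\Psi_{X+a}\Psi_{X+b}\le\Big(\int p_ae^{v\cdot U}\Big)^{1/2}\Big(\int p_be^{-v\cdot U}\Big)^{1/2}\le e^{-v\cdot\Delta/2+|v|^2/8}.$$

Take $v=2\Delta$.

For (ii), suppose that $x_j<t<m_j$. By (6), $\xi-U_j$ is sub-Gaussian with mean $t-m_j$ and variance proxy $\frac12$. Therefore

$$e^{-2L}\le\sigma(t)^2=\frac1D\int\Psi_{X+t}^2\le\mathbb P(U_j<\xi)\le e^{-(m_j-t)^2}.$$

The other case is symmetric. ∎

### A.2 Decay of correlations

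**Lemma 6.** *If $\sigma(t)\ge e^{-L}$ and $s>0$, then $[t-s,t+s]$ contains at most $4s^2+L$ design points.*

*Proof.* Translate so that $t=0$. The function $c(\cdot,0)/\sigma(0)$ has norm one in $\mathcal H$. It therefore equals $e^{-z^2/2}G(z)$, where $G(z)=\sum_jg_jz^j$ and $\sum_jj!\,g_j^2=1$ [13]. Hence $|G(z)|\le e^{|z|^2/2}$ on $\mathbb C$. Also, $G(0)=\sigma(0)$ and $G$ vanishes on $X$. Jensen's formula on the disc of radius $es$ bounds the number of zeros in $|z|\le s$ by $e^2s^2/2+L$. ∎

**Lemma 7.** *Let $L\ge1$. Let $t_0<\dots<t_M$ satisfy $\sigma(t_i)\ge e^{-L}$ and $t_i-t_{i-1}\ge6\sqrt L$. Then $\rho(t_0,t_M)\le e^{2L-M/18}$.*

*Proof.* Let $x_j,\dots,x_{j'}$ be the design points in $(t_0,t_M)$, if any. Apart from zeros, the entries of $m(t_M)-m(t_0)$ are the consecutive differences of the sequence

$$t_0,\ m_j,\ \dots,\ m_{j'},\ t_M.$$

Move each term to the nearest point of $[t_0,t_M]$. No difference increases in absolute value, and we obtain a partition of $[t_0,t_M]$. Thus $|m(t_M)-m(t_0)|^2$ is at least the sum of the squared lengths of its pieces.

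Put $\ell_i=t_i-t_{i-1}$ and $I_i=(t_{i-1}+\sqrt{2L},\,t_i-\sqrt{2L})$. These intervals are disjoint, and $|I_i|\ge\ell_i/2$. Let $n_i$ be the number of design points in $(t_{i-1},t_i)$. By Lemma 5(ii), $I_i$ contains at most $n_i$ partition points. Lemma 6, applied at $t_{i-1}$ and $t_i$ with $s=\ell_i/2$, gives

$$n_i+1\le2\ell_i^2+3L\le\tfrac94\ell_i^2.$$

By Cauchy–Schwarz, the squared lengths of the pieces into which $I_i$ is cut sum to at least $|I_i|^2/(n_i+1)\ge\frac19$. Subdividing pieces only decreases a sum of squared lengths, so $|m(t_M)-m(t_0)|^2\ge M/9$. Apply Lemma 5(i) and divide by $\sigma(t_0)\sigma(t_M)\ge e^{-2L}$. ∎

### A.3 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* First let $\tau=0$. The cases $X=\emptyset$ and $x\in X$ are trivial, so we exclude them. For an integer $L\ge1$, the set $A_L=\{t\ge x:\sigma(t)\ge e^{-L}\}$ is closed and unbounded. Define

$$t_0=\min A_L,\qquad t_{i+1}=\min\big(A_L\cap[t_i+6\sqrt L,\infty)\big).$$

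The intervals $[t_i,t_i+6\sqrt L)$ cover $A_L$. Lemma 7 gives $\rho(t_i,t_{i+54L})\le e^{-L}$. By Lemma 4, $\rho(x,t)\le e^{-L\lfloor i/(54L)\rfloor}$ for all $t\ge t_i$ outside $X$. Hence

$$\int_{A_L}\rho(x,t)\,dt\le\frac{324\,L^{3/2}}{1-e^{-L}}.$$

Every $t\notin X$ satisfies $e^{-L}<\sigma(t)\le e^{1-L}$ for some integer $L\ge1$. Treating $t\le x$ in the same way, we get

$$\int\frac{|c(x,t)|}{\sigma(x)}\,dt=\int\sigma(t)\rho(x,t)\,dt\le648\,e\sum_{L\ge1}\frac{L^{3/2}}{e^L-1}<3000,$$

since the series is less than $1.6$.

Now let $\tau>0$. Write $c_X(x,t)$ as the bordered determinant of $K+\tau^2I$ divided by $\det(K+\tau^2I)$. Expanding both determinants in the diagonal terms $\tau^2$ gives

$$c_X=\sum_{J\subseteq\{1,\dots,n\}}\pi_J\,c^0_J,\qquad\pi_J=\frac{\tau^{2(n-|J|)}\det K_{JJ}}{\det(K+\tau^2I)},\qquad\sum_J\pi_J=1.$$

Here $c_J^0$ is the noise-free posterior covariance for the sub-design $J$. Sets $J$ with a repeated point contribute to neither determinant and are omitted. By the noise-free case and concavity of the square root,

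$$\int|c_X(x,t)|\,dt\le3000\sum_J\pi_J\sqrt{c^0_J(x,x)}\le3000\,\sigma_X(x).\qquad∎$$

*Proof of Theorem 1.* By (3), $\int e^{i\omega t}c_X(x,t)\,dt=\sqrt{2\pi}\,e^{-\omega^2/2}\Lambda(\omega)$. Lemmas 1 and 3 give $R\le1+3000^2e/(2\pi)<4\cdot10^6$. ∎

## B Dimension Two and Higher

### B.1 Proof of Lemma 2

Multiplication by $e^{|x|^2/2}$ identifies $\mathcal H$ with the space $\mathcal F$ of entire functions $F=\sum_\alpha F_\alpha z^\alpha$ on $\mathbb C^d$ that have real coefficients and satisfy

$$\|F\|^2=\sum_\alpha\alpha!\,F_\alpha^2=\int_{\mathbb C^d}|F|^2d\gamma<\infty,$$

where $\gamma$ has density $\pi^{-d}e^{-|z|^2}$ [13]. This identification preserves zeros. Polynomials are dense in $\mathcal F$, and norm convergence implies locally uniform convergence of all derivatives.

Let $\mathcal S$ be the closure of $\{\Sigma_X\}$ in the strong operator topology. This topology is metrizable on the contractions of a separable Hilbert space, so it suffices to show that $u\otimes u\in\mathcal S$.

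**Step 1: Reductions.** For $Z\subseteq\mathcal X$, let $\Pi_Z$ be the projection onto the functions that vanish on $Z$. Then $\Pi_Z\in\mathcal S$. For finite $Z$, this is immediate if $\tau=0$. If $\tau>0$, repeat every point $j$ times and let $j\to\infty$. For general $Z$, take increasing finite subsets whose union is dense in $Z$.

Let $y$ be an interior zero of $u$. We can approximate $u$ in norm by unit polynomials $p$ with $p(y)=0$ and $\nabla p(y)\ne0$. It thus suffices to show that $p\otimes p\in\mathcal S$ for every such $p$.

**Step 2: An irreducible perturbation.** Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ in each variable. Among its real elements, those that are irreducible over $\mathbb C$ are dense.

Indeed, a reducible element is a product of two polynomials with multi-degrees at most $a$ and $b$, where $a,b\ne0$ and $a+b=(m,\dots,m)$. For each of the finitely many pairs $(a,b)$, these products form a Zariski closed cone, since images of projective varieties are closed [16]. No such cone contains $1+z_1^m+\dots+z_d^m$, which is irreducible because it defines a smooth projective hypersurface and $d\ge2$. The real points of a proper algebraic subset are nowhere dense, which proves the claim.

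Define

$$e_m=\frac{(z_1\cdots z_d)^m}{(m!)^{d/2}},\qquad\Omega_m=\{z\in\mathbb C^d:|z_j|^2\ge m\text{ for all }j\}.$$

Then $\|e_m\|=1$. For fixed $\alpha$ and large $m$, we have $|z^\alpha/e_m|\le m^{|\alpha|/2}(m!/m^m)^{d/2}$ on $\Omega_m$. So $\sup_{\Omega_m}|p/e_m|$ is exponentially small in $m$. Moreover, $\sup_{\Omega_m}|\cdot/e_m|$ is a finite norm on $\mathcal P_m$. Perturbing $p+m^{-1/4}e_m$ slightly within $\mathcal P_m$, we obtain for all large $m$ a real polynomial $F_m$, irreducible over $\mathbb C$, with

$$\|F_m-p\|\le2m^{-1/4},\qquad|F_m|\ge\tfrac12m^{-1/4}|e_m|\ \text{ on }\Omega_m.$$

Since $F_m\to p$ in $C^1$ near $y$, for large $m$ it has a real zero $y_m$ in the interior of $\mathcal X$ with $\nabla F_m(y_m)\ne0$. Let $Z_m=\{x\in\mathcal X:F_m(x)=0\}$.

**Step 3: Division.** Suppose that $G\in\mathcal F$ vanishes on $Z_m$. Near $y_m$, the complex zero set $V$ of $F_m$ is the graph of a holomorphic function of $d-1$ coordinates that is real at real arguments. The restriction of $G$ to this graph vanishes at real arguments, and hence identically.

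As $F_m$ is irreducible, the set $V^\circ=V\cap\{\nabla F_m\ne0\}$ is connected, and $V\setminus V^\circ$ has codimension at least two in $\mathbb C^d$ [16]. So $G$ vanishes on $V^\circ$, and $g=G/F_m$ is holomorphic off $V\setminus V^\circ$. Holomorphic functions extend across analytic sets of codimension two, so $g$ is entire.

**Step 4: The quotient is nearly constant.** Under the probability measure $|e_m|^2d\gamma$, the variables $|z_j|^2$ are independent with law $\mathrm{Gamma}(m+1,1)$. By the central limit theorem, $\Omega_m$ has probability at least $3^{-d}$ for large $m$. Monomials remain orthogonal on $\Omega_m$, by rotation invariance in each coordinate. Therefore

$$\|G\|^2\ge\frac1{4\sqrt m}\int_{\Omega_m}|g\,e_m|^2d\gamma\ge\frac{3^{-d}}{4\sqrt m}\sum_\alpha|g_\alpha|^2m^{|\alpha|}.$$

For fixed $z$, Cauchy–Schwarz now gives

$$|g(z)-g(0)|^2\le4\cdot3^d\sqrt m\,\|G\|^2\sum_{\alpha\ne0}\frac{|z^\alpha|^2}{m^{|\alpha|}}=O(m^{-1/2})\,\|G\|^2.$$

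**Step 5: The limit.** Fix $h\in\mathcal F$ and write $G_m=\Pi_{Z_m}h=g_mF_m$. This sequence is bounded. Let $G$ be the weak, and hence pointwise, limit of a subsequence. By Step 4, $G_m(z)=(g_m(0)+o(1))F_m(z)$ for each $z$. Evaluating at a point where $p\neq0$ shows that $g_m(0)$ converges along the subsequence. Thus $G$ is a multiple of $p$.

Since $F_m$ vanishes on $Z_m$, we have $\langle G_m,F_m\rangle=\langle h,F_m\rangle$. In the limit, this identifies $G=\langle h,p\rangle p$. So the whole sequence converges weakly to this function. Finally, $\|G_m\|^2=\langle h,G_m\rangle\to\langle h,p\rangle^2=\|G\|^2$, so it converges in norm. Hence $p\otimes p\in\mathcal S$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The upper bound is (2). For the lower bound, let $0<\Gamma'<\Gamma$. The set $E=\{S_*\ge\Gamma'S\}$ is symmetric and has positive measure.

The assignment $k_t\mapsto e^{i\omega\cdot t}$ extends to an isometry $h\mapsto\tilde h$ from $\mathcal H$ onto the functions in $L^2(S\,d\omega)$ with $\tilde h(-\omega)=\overline{\tilde h(\omega)}$. Pick an interior point $y\ne x$ of $\mathcal X$. The functions $e^{i\omega\cdot x}$ and $e^{i\omega\cdot y}$ are linearly independent on $E$. So there is a unit vector $u$ with $\tilde u$ supported in $E$, $u(y)=0$ and $u(x)\ne0$.

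Along the designs of Lemma 2, (3) gives $\sigma_X(x)^2\to u(x)^2$ and $\Lambda\to u(x)\tilde u$ in $L^2(S\,d\omega)$. Thus

$$R(X,x)\ge\frac{\Gamma'\int_E|\Lambda|^2S}{\sigma_X(x)^2}\longrightarrow\Gamma'.\qquad∎$$

*Proof of Corollary 1.* (a) Take $\nu_*=\nu$. Cauchy–Schwarz in $\mathcal H_{l_*,\nu}$ gives $|q(x)-\bar\mu_X(x)|^2\le\|q\|_{l_*,\nu}^2\int|\Lambda|^2S_*$. Apply (1) and Theorem 1.

(b) The upper bound is in (3). Apply Lemma 2 to $u=q/\|q\|_{l,\nu}$, and choose $x\in\mathcal X$ with $q(x)\ne0$, which exists by analyticity. Then $q(x)-\bar\mu_X(x)\to q(x)$ and $\sigma_X(x)\to|q(x)|/\|q\|_{l,\nu}$. Divergence follows from Plancherel's theorem:

$$\|q\|_{l,\nu}^2=(2\pi)^{-2d}\int\frac{|\hat q|^2}{S}\ge\frac{\|q\|_{L^2}^2}{(2\pi)^{d/2}\,\nu l^d}. \tag{7}$$

(c) Pick an interior point $y\ne x$. By (7), the pairwise inner products of the unit vectors $q/\|q\|_{l,\nu}$, $k_x/\sqrt\nu$ and $k_y/\sqrt\nu$ tend to zero as $l\to0$. Let $u$ be the normalized projection of the sum of the first two onto $k_y^\perp$. Then $u(y)=0$, $u(x)\to\sqrt{\nu/2}$ and $\langle q,u\rangle\to\infty$. For each small $l$, the designs of Lemma 2 give

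$$\bar\mu_X(x)+\beta\sigma_X(x)\longrightarrow q(x)-u(x)\big(\langle q,u\rangle-\beta\big).$$

The right side tends to $-\infty$ as $l\to0$. The noise term $\mu_X(x)-\bar\mu_X(x)$ has mean zero and variance $\tau^2|w|^2\le\nu$. Chebyshev's inequality finishes the proof. ∎

## C Limited Data

### C.1 Proof of Theorem 3(a)

Translate so that $x_0=0$, and write $\sigma=\sigma_X(0)$. The definition of $w$ gives

$$\sum_{j=0}^nk(x_0,x_j)\lambda_j=\sigma^2,\qquad\sum_{j=0}^nk(x_i,x_j)\lambda_j=-\tau^2\lambda_i\quad(i\ge1). \tag{8}$$

For $\theta\in\mathbb R^d$, put $a_i=\lambda_ie^{\theta\cdot x_i}$ and $T=\tau^2\sum_{i\ge1}a_i^2$. Multiplying the $i$-th equation by $\lambda_ie^{2\theta\cdot x_i}$ and summing gives

$$\sum_{i,j}a_ia_j\,e^{\theta\cdot(x_i-x_j)}k(x_i,x_j)+T=\sigma^2.$$

Insert $e^{\theta\cdot t}k(t,0)=\int e^{i\omega\cdot t}S(\omega+i\theta)\,d\omega$ and take real parts:

$$\int|\Lambda(\omega-i\theta)|^2\,e^{|\theta|^2/2}\cos(\theta\cdot\omega)\,S(\omega)\,d\omega+T=\sigma^2. \tag{9}$$

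Let $0<|\theta|\le\theta_0:=(2\log(3+6N))^{-1/2}<1$. Then

$$e^{|\theta|^2/2}\cos(\theta\cdot\omega)\ge\tfrac12-3\cdot\mathbf 1_{\{|\theta\cdot\omega|>1\}},\qquad\int_{|\theta\cdot\omega|>1}S\le e^{-1/(2|\theta|^2)}\le\frac1{3(1+2N)}.$$

Since $\Sigma_X\succeq(1+N)^{-1}I$, we have $\sigma^{-2}\le1+N$. By Cauchy–Schwarz,

$$|\Lambda(\omega-i\theta)|^2\le\Big(1+\sum_{i\ge1}|a_i|\Big)^2\le(\sigma^{-2}+N)(\sigma^2+T)\le(1+2N)(\sigma^2+T).$$

Substituting these bounds into (9) yields $\int|\Lambda(\omega-i\theta)|^2S(\omega)\,d\omega\le4\sigma^2$.

Now let $|\omega_0|\le\sqrt d$. As $\Lambda$ is entire, $|\Lambda(\omega_0)|^2$ is at most the average of $|\Lambda|^2$ over the ball of radius $\theta_0$ around $\omega_0$ in $\mathbb C^d$. That ball has volume proportional to $\theta_0^{2d}$, and $S$ is bounded below on $\{|\omega|\le\sqrt d+1\}$. Integrating the last bound over $|\theta|\le\theta_0$ therefore gives $|\Lambda(\omega_0)|^2\le C_d'\,\theta_0^{-d}\sigma^2$. Apply Lemma 3. ∎

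### C.2 Proof of Theorem 3(b)

Let $\nu_*=1$, and draw the $x_j$ independently from $\eta=\mathcal N(0,\frac5{16}I)$. In one variable, the eigenvalues and orthonormal eigenfunctions of $k$ in $L^2(\eta)$ are [17, Sec. 4.3.1]

$$\gamma_j=\tfrac45\,5^{-j},\qquad\phi_j(x)=(3/2)^{1/4}(2^jj!)^{-1/2}e^{-2x^2/5}H_j\big(\sqrt{12/5}\,x\big),$$

where $H_j$ are the Hermite polynomials. In $d$ variables we take products $\gamma_\alpha$ and $\phi_\alpha$.

Let $b_j\asymp(j+1)^{d/2-1}$ be the coefficient of $z^j$ in $(1-z)^{-d/2}$. Terms with $|\alpha|$ odd vanish at $0$. The identities $H_{2j}(0)=(-1)^j(2j)!/j!$ and $\int H_{2j}(sy)e^{-y^2}dy=\sqrt\pi\,(s^2-1)^j(2j)!/j!$ give

$$\sum_{|\alpha|=2j}\gamma_\alpha\phi_\alpha(0)^2=\big(\tfrac{24}{25}\big)^{d/2}5^{-2j}b_j,\qquad\sum_{|\alpha|=2j}\phi_\alpha(0)\int\phi_\alpha\,d\eta=\big(\tfrac65\big)^{d/2}(-5)^{-j}b_j.$$

The second expression sums to $1$ over $j\ge0$.

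For an integer $J\ge1$, fix $N=(5/4)^d5^{2J}$. Set $\tau^2=n/N$ and let $n\to\infty$. By the law of large numbers in Hilbert space, $\Sigma_X$ converges almost surely in norm to $(I+N\int k_t\otimes k_t\,d\eta(t))^{-1}$. Hence

$$c_X(\cdot,0)\longrightarrow\sum_\alpha\frac{\gamma_\alpha\phi_\alpha(0)}{1+N\gamma_\alpha}\,\phi_\alpha\quad\text{in }\mathcal H.$$

By (8), $\Lambda(0)=1-\frac Nn\sum_{i=1}^nc_X(x_i,0)$. Since $N\gamma_\alpha=5^{2J-|\alpha|}$, we obtain almost surely

$$\sigma_X(0)^2\to\big(\tfrac{24}{25}\big)^{d/2}5^{-2J}\sum_{j\ge0}\frac{b_j}{1+5^{2(j-J)}},\qquad\Lambda(0)\to\big(\tfrac65\big)^{d/2}5^{-J}\sum_{j\ge0}\frac{(-1)^jb_j}{5^{j-J}+5^{J-j}}.$$

As $J\to\infty$, the first sum is $O(Jb_J)$. By dominated convergence, the second sum divided by $(-1)^Jb_J$ tends to

$$\sum_{i\in\mathbb Z}\frac{(-1)^i}{5^i+5^{-i}}\ge\frac12-\frac5{13}>0.$$

So for large $J$, and then large $n$, the ratio $\Lambda(0)^2/\sigma_X(0)^2$ is at least a constant times $b_J/J\asymp\log^{d/2-2}N$. Finally, fix such a design and let $l_*\to\infty$. Then $\int|\Lambda|^2S_*\to\Lambda(0)^2$, and (1) gives the claim. ∎
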